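# Universal Approximation of Stochastic Maps, One Hidden Unit at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Montúfar's bounds on the width of shallow stochastic feedforward networks that are universal approximators. The proof rests on one observation: an additional hidden unit can overrule the rest of the network, whatever that network computes. The same observation leads to the minimal width up to a constant factor, and to the known sufficiency bound for deep networks.

## 1. Introduction

A feedforward network of stochastic sigmoid units (Neal, 1992) answers each input with a probability distribution over outputs. The output units are independent given the hidden layer, so all correlations between them have to be produced by hidden units. It is natural to ask how many hidden units are needed before every assignment of distributions to inputs can be approximated.

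Montúfar (2015a, Theorem 6) gave upper and lower bounds on this number. His proof is written out in (Montúfar, 2015b); see also Merkh & Montúfar (2022). It designs both layers in full, computes the resulting output distribution, and shows that the equations for the target can be solved.

In this note we prove the same theorem by induction on the number of hidden units. The inductive step never looks inside the network built so far, so there is no joint hidden distribution to describe, no decoder to design, and no system of equations to solve. Adding one unit at a time is a familiar strategy for restricted Boltzmann machines (Le Roux & Bengio, 2008; Montúfar & Ay, 2011; Montúfar et al., 2015), where a new unit multiplies the old distribution by a factor. It is also related to the probability sharing of Sutskever & Hinton (2008), which adds layers. In a shallow directed network, a new unit can simply mix the old distribution with a point mass.

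Section 2 contains the complete proof of the theorem. Section 3, which is not needed for that proof, gives two further applications. Section 4 lists the bounds and Section 5 discusses them. The network equations are recalled in Appendix A.

## 2. Shallow Stochastic Feedforward Network

Fix $k,n\geq1$. We regard a stochastic map $p$ as a table of probabilities $p(y|x)$, with a row for each input $x\in\{0,1\}^k$ and a column for each output $y\in\{0,1\}^n$. Let $\mathcal M_m$ be the closure of the set of tables computed by networks with one hidden layer of $m$ units. The network is a *universal approximator* if $\mathcal M_m$ contains every stochastic map. A unit with zero outgoing weights has no effect, so $\mathcal M_m\subseteq\mathcal M_{m+1}$.

**Theorem 1** (Montúfar 2015a)**.** *For the network with $k$ inputs, $m$ hidden units and $n$ outputs to be a universal approximator, it is sufficient that $m\geq 2^{k-1}(2^n-1)$ and necessary that $m\geq\frac{2^k(2^n-1)-n}{k+n+1}$.*

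### 2.1. Sufficiency

A hidden unit is on with probability $\sigma(\alpha(x))$, where $\sigma(s)=1/(1+e^{-s})$ and $\alpha$ is affine. We call any limit of such functions of $x$ a *gate*. We write $\delta_z$ for the point mass at $z$.

**Lemma 2.** *If $q\in\mathcal M_m$, $z\in\{0,1\}^n$, and $\lambda$ is a gate, then $\mathcal M_{m+1}$ contains the table with rows*

$$(1-\lambda(x))\,q(\cdot|x)+\lambda(x)\,\delta_z. \tag{1}$$

*Proof.* Since (1) is continuous in $q$ and $\lambda$, and $\mathcal M_{m+1}$ is closed, we may assume that $q$ is computed by a network and that $\lambda=\sigma\circ\alpha$. Add a hidden unit that is on with probability $\lambda(x)$ and has weight $t(2z_i-1)$ to output $i$. Given $x$, it is independent of the old hidden units, so when it is off the output has distribution $q(\cdot|x)$. When it is on, the output distribution tends to $\delta_z$ as $t\to\infty$, because the old weights stay fixed. ∎

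Split the inputs into $2^{k-1}$ *edges*, that is, pairs differing only in the first bit. As in (Montúfar, 2015b), a gate can take any two values in $(0,1)$ on an edge and vanish elsewhere. Indeed, $|x_i-u_i|$ is affine in $x_i\in\{0,1\}$, so for the edge through $u$ we can let $t\to\infty$ in

$$\sigma\Big(a+bx_1-t\sum_{i\geq2}|x_i-u_i|\Big). \tag{2}$$

*Proof of sufficiency.* Strictly positive tables are dense, so let the target $p$ be strictly positive. Cover all its entries except those in the column $y=0$. We uncover them two at a time, taking at each step the two rows of an edge in one column $z\neq0$. At each stage let $q$ be the table obtained by treating the covered entries as zero and normalizing the rows.

At the start every row of $q$ is $\delta_0$, and sending the output biases to $-\infty$ shows that $q\in\mathcal M_0$. Uncovering $p(z|x)$, in a row whose visible entries had sum $s(x)$, changes that row of $q$ by (1) with

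$$\lambda(x)=\frac{p(z|x)}{s(x)+p(z|x)}\in(0,1).$$

Rows outside the edge do not change, which is (1) with $\lambda(x)=0$. This $\lambda$ is a gate by (2), so by Lemma 2 each step costs one hidden unit. After $2^{k-1}(2^n-1)$ steps we have $q=p$. ∎

### 2.2. Necessity

The lower bound is the same parameter count as in (Montúfar, 2015b). A standard algebraic argument makes it valid for the closure of the model.

*Proof of necessity.* The network has $d=m(k+n+1)+n$ parameters. The $D=2^k(2^n-1)$ entries $p(y|x)$ with $y\neq0$ are rational functions of the exponentials of these parameters. Any $d+1$ rational functions of $d$ variables are algebraically dependent. Hence, if $d<D$, a nonzero polynomial in these entries vanishes for every network, and by continuity on all of $\mathcal M_m$. It cannot vanish on the set of all stochastic maps, which has nonempty interior in $\mathbb R^D$. Universal approximation therefore requires $d\geq D$. ∎

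### 2.3. Relation to the Earlier Proof

The sufficiency proof in (Montúfar, 2015b) has four parts:

1. It constructs the gates (2).
2. It assembles them into a first layer that puts a prescribed product distribution on one block of hidden units and silences the other blocks.
3. It constructs a hyperplane arrangement, with geometrically growing weights, that decodes the position of the last active unit in a block.
4. It computes the image of a product distribution under this decoder, and shows through a triangular system that every positive distribution occurs.

We keep the first part. The other three are replaced by conditioning on one bit and renormalizing a row. If the induction is unrolled, later units take priority over earlier ones, as they do in Montúfar's network and in decision lists (Rivest, 1987). The gain is that this global structure never has to be described or verified.

Montúfar also observed that the second layer need not depend on the target, and the induction retains this. The value of $t$ required in Lemma 2 for a given error depends only on the output weights and biases already chosen, and (1) does not amplify errors in $q$. So for each accuracy, one second layer serves all targets.

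## 3. Further Bounds

### 3.1. Minimal Width

Lemma 2 applies to an arbitrary $q$. We can therefore spoil some rows while filling in others, and repair them later. This saves a factor of order $k$.

**Theorem 3.** *For the shallow network to be a universal approximator, it is sufficient that $m\geq\frac{3\cdot2^{k+n}}{k+1}$ and necessary that $m\geq\frac{2^k(2^{n-1}-1)}{k+1}$.*

*Proof of sufficiency.* Let $r=2^\ell$ be the largest power of two not exceeding $k$, so that $2r\geq k+1$. List the vectors of $\mathbb F_2^\ell$ as $v_1=0,v_2,\dots,v_r$, and put

$$C=\Big\{x\in\{0,1\}^k:\ \sum_{i\leq r}x_iv_i=0\Big\}.$$

The set $C$ has $2^k/r$ elements, and it is a union of edges because $v_1=0$. For $x\notin C$ the sum equals some $v_j$, and flipping bit $j$ moves $x$ into $C$. Thus the inputs outside $C$ split into sets $A_c$, $c\in C$, where $A_c$ consists of neighbors of $c$.

As $t\to\infty$, the function

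$$\sigma\Big(t+\sum_{i=1}^k(a_i-t)|x_i-c_i|\Big)$$

tends to $1$ at $c$, to $\sigma(a_i)$ at the $i$th neighbor of $c$, and to $0$ elsewhere. Sending some of the $a_i$ to $-\infty$, we obtain a gate with any prescribed values in $(0,1)$ on $A_c$ that vanishes outside $A_c\cup\{c\}$.

Now uncover a strictly positive target as in Section 2.1, using the sets $A_c$ in place of edges. The only side effect of a step is on the row $c$. After $|C|(2^n-1)$ steps, all rows outside $C$ are correct.

Next take each edge in $C$ in turn. Its indicator function is a limit of the gates (2), so one application of Lemma 2 resets its two rows to $\delta_0$. Another $2^n-1$ steps fill them in, with no effect on other rows. The total number of hidden units is

$$|C|(2^n-1)+\frac{|C|}{2}\,2^n\ \leq\ \frac{3\cdot2^{k+n}}{2r}\ \leq\ \frac{3\cdot2^{k+n}}{k+1}.\qquad∎$$

*Proof of necessity.* Let $E$ be the set of outputs with an even number of ones, and let $p\in\mathcal M_m$ have all its rows supported on $E$. Choose approximating networks along which the tables of both layers converge. Then

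$$p(y|x)=\sum_hA(h|x)B(y|h),$$

where $A$ is a limit of first layers and each $B(\cdot|h)$ is a product distribution. If $A(h|x)>0$ for some $x$, the support of $B(\cdot|h)$ is a subcube contained in $E$, and hence a single point $f(h)$. Setting $f(h)=0$ for the other $h$, we obtain a map $f\colon\{0,1\}^m\to E$ with

$$p(y|x)=\sum_{h:\,f(h)=y}A(h|x). \tag{3}$$

Suppose that $m(k+1)<D':=2^k(2^{n-1}-1)$. Fix $f$ and consider the $D'$ sums (3) with $y\in E\setminus\{0\}$. For first layers with finite weights, they are rational functions of $m(k+1)$ exponentiated parameters. As in Section 2.2, they satisfy a nonzero polynomial equation $R_f=0$, which persists in the limit.

The product of the finitely many $R_f$ is a nonzero polynomial that vanishes at every $p\in\mathcal M_m$ supported on $E$. The stochastic maps supported on $E$ have nonempty interior in $\mathbb R^{D'}$, so some of them lie outside $\mathcal M_m$. ∎

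The set $C$ is a Hamming code (Hamming, 1950) with additional free coordinates. Serving the neighbors of an input with one unit, and resetting spoiled rows, are ideas from the star packings of Montúfar et al. (2015), who obtained a constant-factor saving for conditional restricted Boltzmann machines. Our count parallels the bound of Wenzel et al. (2000) for deterministic threshold networks. Parity is a known obstruction for mixtures of product distributions (Montúfar, 2013).

### 3.2. Deep Stochastic Feedforward Network

The columns of the target can also be uncovered in successive layers. This gives the sufficiency part of Theorem 7 in (Montúfar, 2015a), without using results on deep belief networks.

**Theorem 4** (Montúfar 2015a)**.** *Universal approximation is achieved with $L$ hidden layers of width $n2^k$ whenever $L\geq2^n$.*

*Proof.* List the nonzero outputs as $z^1,\dots,z^N$, where $N=2^n-1$, and uncover a strictly positive target column by column. For $j\leq N$, hidden layer $j$ holds an $n$-bit register $y^j$, the $2^{k-1}$ gate units for column $z^j$, and, if $j<N$, a copy of $x$.

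Set $y^1=0$. Let the register $y^{j+1}$ in the next layer equal $z^j$ if some gate unit of layer $j$ is on, and $y^j$ otherwise. If $g$ is the number of these gate units that are on, this rule is the limit as $t\to\infty$ of the activation probabilities

$$\sigma\big(t(2y^j_i-1)+2tg(2z^j_i-1)\big).$$

Copying a bit is the case $g=0$. Composition of layers is continuous, so we may pass to the limit in all layers.

Given $x$, the gate units of layer $j$ are independent of $y^j$, and only the one for the edge through $x$ can be on. Hence the distribution of the register changes by (1), and $y^{N+1}$ has distribution $p(\cdot|x)$ by Section 2.1. The remaining layers copy it to the output.

For $n\geq2$ the width is at most $n+2^{k-1}+k\leq n+2(2^k-1)\leq n2^k$. For $n=1$ no copy of $x$ is needed, and the width is $1+2^{k-1}\leq2^k$. ∎

## 4. Summary

Table 1 collects the bounds proved above.

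| hidden layers | sufficient width | necessary width | Thm. |
|---|---|---|---|
| $1$ | $2^{k-1}(2^n-1)$ | $\frac{2^k(2^n-1)-n}{k+n+1}$ | 1 |
| $1$ | $\frac{3\cdot2^{k+n}}{k+1}$ | $\frac{2^k(2^{n-1}-1)}{k+1}$ | 3 |
| $2^n$ | $n2^k$ | not considered | 4 |

*Table 1.* Widths for universal approximation with $k$ input bits and $n$ output bits.

## 5. Discussion

Montúfar (2015a) pointed out that the bound $2^{k-1}(2^n-1)$ had been obtained, by rather different arguments, for both feedforward networks and conditional restricted Boltzmann machines. The present proof accounts for the agreement. In either model a new hidden unit can adjust two entries of the table, and normalization takes care of one entry in each row.

For $n\geq2$ the two bounds in Theorem 3 differ by a factor of at most $12$. For $n=1$ the lower bound of Theorem 1 has the same order as the upper bound of Theorem 3. The minimal width of a shallow universal approximator is therefore of order $2^{k+n}/(k+1)$, uniformly in $k$ and $n$. To our knowledge this order had not been determined before. The exact constant remains open.

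## References

Hamming, Richard W. Error detecting and error correcting codes. *Bell System Technical Journal*, 29(2):147–160, 1950.

Le Roux, Nicolas and Bengio, Yoshua. Representational power of restricted Boltzmann machines and deep belief networks. *Neural Computation*, 20(6):1631–1649, 2008.

Merkh, Thomas and Montúfar, Guido. Stochastic feedforward neural networks: Universal approximation. In *Mathematical Aspects of Deep Learning*, pp. 267–313. Cambridge University Press, 2022. arXiv:1910.09763.

Montúfar, Guido. Mixture decompositions of exponential families using a decomposition of their sample spaces. *Kybernetika*, 49(1):23–39, 2013.

Montúfar, Guido. A comparison of neural network architectures. In *Deep Learning Workshop, 32nd International Conference on Machine Learning*, 2015a.

Montúfar, Guido. Universal approximation of Markov kernels by shallow stochastic feedforward networks. arXiv:1503.07211, 2015b.

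Montúfar, Guido and Ay, Nihat. Refinements of universal approximation results for deep belief networks and restricted Boltzmann machines. *Neural Computation*, 23(5):1306–1319, 2011.

Montúfar, Guido, Ay, Nihat, and Ghazi-Zahedi, Keyan. Geometry and expressive power of conditional restricted Boltzmann machines. *Journal of Machine Learning Research*, 16:2405–2436, 2015.

Neal, Radford M. Connectionist learning of belief networks. *Artificial Intelligence*, 56(1):71–113, 1992.

Rivest, Ronald L. Learning decision lists. *Machine Learning*, 2(3):229–246, 1987.

Sutskever, Ilya and Hinton, Geoffrey E. Deep, narrow sigmoid belief networks are universal approximators. *Neural Computation*, 20(11):2629–2636, 2008.

Wenzel, Walter, Ay, Nihat, and Pasemann, Frank. Hyperplane arrangements separating arbitrary vertex classes in n-cubes. *Advances in Applied Mathematics*, 25(3):284–306, 2000.

## A. Definitions

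- A layer with weight matrix $W$ and bias vector $b$ maps a binary vector $u$ to a binary vector $v$ with probability

$$K_{W,b}(v|u)=\prod_i\frac{\exp\big(v_i(Wu+b)_i\big)}{1+\exp\big((Wu+b)_i\big)}.$$

  Thus the $v_i$ are independent given $u$, and $v_i=1$ with probability $\sigma((Wu+b)_i)$. Since $u$ and $v$ are binary, $K_{W,b}(v|u)$ is a rational function of the $e^{W_{ij}}$ and $e^{b_i}$, with positive denominator.

- A shallow network with parameters $V\in\mathbb R^{m\times k}$, $c\in\mathbb R^m$, $W\in\mathbb R^{n\times m}$ and $b\in\mathbb R^n$ computes

$$p(y|x)=\sum_{h\in\{0,1\}^m}K_{V,c}(h|x)\,K_{W,b}(y|h).$$

- A deep network with $L$ hidden layers computes, with $h^0=x$ and $h^{L+1}=y$,

$$p(y|x)=\sum_{h^1,\dots,h^L}\ \prod_{l=0}^{L}K_{W_l,b_l}(h^{l+1}|h^l).$$
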